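\documentclass[fleqn,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\qed}{\hfill$\Box$\par\smallskip}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The best deterministic ordinal ratio for scheduling unreliable jobs,
uniformly over $m\ge 3$ parallel machines, is $(1+\sqrt6)/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Largest-Z-ratio-First algorithm is $0.8531$-approximate for scheduling unreliable jobs on $m$ identical machines. We ask how far this can be improved by \emph{ordinal} algorithms, which likewise use the rewards only to sort the jobs by Z-ratio. The best deterministic ratio is $(2+\sqrt2)/4\simeq0.85355$ for $m=2$, $(1+\sqrt[3]{4})/3\simeq0.86247$ for $m=3$ and $(1+\sqrt6)/4\simeq0.86237$ for $m=4$, and it is at least $0.864$ for every $m\ge5$. The best randomized ratio is $(3+\sqrt6)/6\simeq0.90825$ for $m=2$, and no larger for any even $m$. Our algorithms are online, while our impossibility results allow all success probabilities to be known in advance.
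\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Unreliable Job scheduling Problem} (UJP) \cite{ADPS}, $n$ jobs are to be distributed among $m\ge2$ identical machines and sequenced. Job $j$ succeeds with probability $\pi_j\in(0,1)$, independently of the others, and then pays a reward $r_j>0$. A job that fails blocks its machine, and the jobs behind it are lost. One seeks a schedule of maximum expected reward.

The Largest-Z-ratio-First algorithm (LZF) sorts the jobs by the \emph{Z-ratio} $Z_j=\pi_jr_j/(1-\pi_j)$ and gives each in turn to the machine most likely to be still working. Its worst-case ratio is $(2+\sqrt2)/4$ for $m=2$ \cite{ADP}, and Agnetis and Lidbetter \cite{AL} showed that its worst case over all $m$ is $0.85319\ldots$ We know of no better published guarantee for general instances; see \cite{ALPS} for a recent review.

The tight examples in \cite{AL} concern LZF alone, and leave open what can be done with the information that LZF uses. We call an algorithm \emph{ordinal} if it receives the success probabilities listed in non-increasing order of Z-ratio, but not the rewards. Let $D_m$ and $R_m$ be the best approximation ratios of deterministic and randomized ordinal algorithms on $m$ machines, with no limit on running time. We prove that
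\[
D_2=\frac{2+\sqrt2}{4},\quad D_3=\frac{1+\sqrt[3]{4}}{3},\quad D_4=\frac{1+\sqrt6}{4},\quad D_m\ge0.864\ \ (m\ge5).
\]
Thus the best deterministic ordinal guarantee valid for all $m$ is exactly $0.85355\ldots$, and the best one valid for all $m\ge3$ is exactly $0.86237\ldots$ We also prove that $R_2=(3+\sqrt6)/6$, and that $R_m\le R_2$ for every even $m$. Finally, for every $m$, LZF is optimal among deterministic ordinal algorithms that choose the machine of a job from the preceding jobs alone. We do not determine $D_m$ for $m\ge5$ or $R_m$ for $m\ge3$.

Section \ref{sec:review} fixes notation and discusses related work. Sections \ref{sec:det} and \ref{sec:rand} analyze a deterministic and a randomized algorithm, and Section \ref{sec:tight} gives the matching examples.

\section{Ordinal algorithms for UJP}\label{sec:review}

As in \cite{AL}, an instance includes a numbering of the jobs with $Z_1\ge\dots\ge Z_n$. It is optimal for each machine to process its jobs in this order \cite{ADPS}, so a schedule is simply an assignment. The \emph{cumulative probability} $P_h$ of machine $h$ is the product of the success probabilities of its jobs. We allow real probabilities; by continuity, our examples can be made rational at an arbitrarily small loss.

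An ordinal algorithm computes its assignment from $m$ and the list $\pi_1,\dots,\pi_n$. It is \emph{online} if the machine of job $j$ depends only on $m$ and $\pi_1,\dots,\pi_j$, and \emph{blind} if it depends only on $m$ and $\pi_1,\dots,\pi_{j-1}$. LZF always takes a machine with largest $P_h$, so it is blind. A randomized algorithm is evaluated in expectation on each fixed instance.

Given a schedule $S$, let $V_\ell$ be the value of $m-\sum_hP_h$ when only jobs $1,\dots,\ell$ are present, and let $\OPT_\ell$ be the maximum of $V_\ell$ over all schedules. If job $j$ is reached with probability $q$, it contributes $q\pi_jr_j=Z_j(q-q\pi_j)=Z_j(V_j-V_{j-1})$. Hence, with $Z_{n+1}=0$, the expected reward is
\begin{equation}\label{eq:layers}
ER[S]=\sum_{\ell=1}^n(Z_\ell-Z_{\ell+1})V_\ell\le\sum_{\ell=1}^n(Z_\ell-Z_{\ell+1})\OPT_\ell .
\end{equation}
The sufficiency part of the next lemma is the argument of \cite[Lemma 3.1]{AL}, which goes back to \cite{Schw}.

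\begin{lemma}\label{lem:prefix}
An ordinal algorithm is $c$-approximate if and only if $\E V_\ell\ge c\,\OPT_\ell$ for every list and every $\ell$.
\end{lemma}
Proof. Sufficiency follows from (\ref{eq:layers}). For necessity, choose rewards with $Z_j=1$ for $j\le\ell$ and $Z_j=\varepsilon$ for $j>\ell$. The output does not depend on this choice, and its ratio tends to $\E V_\ell/\OPT_\ell$ as $\varepsilon\to0$.\qed

We call $w_j=-\ln\pi_j$ the \emph{load} of job $j$ and $L_h=-\ln P_h$ the load of machine $h$. Then $V_\ell=\sum_h(1-e^{-L_h})$, which links our question to online load balancing with a concave objective. The closest work on that problem is by Palma Foster, Schewior and Soto \cite{PSS}. For arbitrary concave returns they obtain the ratio $3/4$ by list scheduling, and $(1+\sqrt5)/4\simeq0.809$ on two machines. For the return $\min\{L,1\}$ they obtain $0.851$ asymptotically, and an upper bound of $9/10$ for even $m$. Their impossibility results use piecewise linear returns and do not apply to $1-e^{-L}$.

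Several of our tools come from this literature. Avidor, Azar and Sgall \cite{AAS} showed, for the sum of squared loads, that the greedy rule is optimal on three machines but can be beaten on many. The lists in Propositions \ref{prop:det} and \ref{prop:rand}, equal jobs followed by large ones, are of a classical type \cite{FKT}, and the proof of Proposition \ref{prop:rand} parallels \cite[Theorems 1 and 2]{PSS}. Lemma \ref{lem:price} bounds the optimum by a dual solution of the configuration LP, as is done in \cite{PSS}. Our randomized algorithm follows the design of the two-machine makespan algorithm of Bartal, Fiat, Karloff and Vohra \cite{BFKV}. The main new step is the rule of Section \ref{sec:det} and its analysis.

\section{A deterministic approximation bound}\label{sec:det}

LZF performs worst when it has made all cumulative probabilities equal to about $0.59$, and jobs with tiny success probability then appear. We avoid this state by holding some machines back. Let $m\ge3$, and set
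\[
k=\min\{m,5\},\qquad s=\lfloor m/k\rfloor,\qquad
\theta=\begin{cases}\sqrt[3]{4}-1&\text{if } m=3,\\ \sqrt6-2&\text{if } m=4,\\ 1/e&\text{if } m\ge5.\end{cases}
\]
Call machine $h$ \emph{full} if $P_h\le\theta$. The online algorithm \emph{Reserve-LZF} starts with $s$ machines \emph{closed} and the others \emph{open}. In its \emph{first phase}, which lasts while some machine is closed, it treats job $j$ as follows.
\begin{itemize}
\item If $\pi_j\le\theta$, open a closed machine and assign $j$ to it.
\item Otherwise, assign $j$ to an open machine with largest $P_h$. If that machine becomes full, open one closed machine.
\end{itemize}
In the \emph{second phase} it applies LZF to all $m$ machines.

Lemma \ref{lem:structure} describes the schedules that can arise, which we divide into balanced and unbalanced ones. Lemmas \ref{lem:extreme} and \ref{lem:small} treat balanced schedules for $m\le4$. Lemma \ref{lem:price} gives a machine-by-machine comparison with the optimum, which Lemmas \ref{lem:large} and \ref{lem:unbalanced} use to settle the remaining cases.

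By Lemma \ref{lem:prefix}, we may fix a prefix of the list and compare $V=V_\ell$ with $\OPT=\OPT_\ell$. Let $p$ be the smallest cumulative probability that a machine has had just before receiving a job, and put
\[
a=-\ln p,\qquad b=-\ln\theta .
\]
Thus, \emph{on each machine, the jobs other than the last have total load at most $a$}. An open machine \emph{lags} if $P_h>p$. The schedule is \emph{balanced} if all machines are open and none lags. A machine that became full during the first phase is called \emph{early}.

\begin{lemma}\label{lem:structure}
\emph{(i)} A balanced schedule has exactly $s$ early machines.
\emph{(ii)} If $p>\theta$, each early machine either holds a single job, or has load in $[b,a+b]$.
\emph{(iii)} In an unbalanced schedule, $p>\theta$, all full machines are early, there are at most $s$ of them, and at most $s$ machines are closed or lag.
\end{lemma}
Proof. In the first phase, one machine is opened each time one becomes full. So there are always $m-s$ open machines that are not full, no full machine receives a job, and $p>\theta$ up to the end of the phase. This gives (i). If $p>\theta$, no machine has received a job after becoming full. An early machine then either was opened for its only job, or has a last job of load less than $b$. This gives (ii).

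For (iii), note that $p$ decreases only when a job is put on an open machine with largest $P_h$, and then to that value $P_h$. Hence a machine can start to lag only when it is opened empty. If another machine lagged just before this step, then that machine received the job and became full, so it no longer lags. By induction, at most one machine lags, and none does before the first opening. Therefore at most $s$ machines are closed or lag. The other claims are clear during the first phase. If a machine lags in the second phase, it has lagged throughout that phase and has received all its jobs. So $p$ and the set of full machines have not changed since the first phase ended.\qed

For $c\in(0,1)$ and $t=1,\dots,m$, define
\[
H_t(p)=m(1-c)-tp+ct\,p^{m/t},\qquad \lambda_t=\frac{ct(1-\theta^{1/t})}{1-\theta}.
\]
Part (i) below is the bound of \cite{AL}. We give a proof that keeps $m$ fixed, because we need $t$ to be an integer.

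\begin{lemma}\label{lem:extreme}
A balanced schedule has $V\ge c\,\OPT$ if either
\emph{(i)} $H_t(p)\ge0$ for all $t$, or
\emph{(ii)} $p>\theta$ and, for all $t$ and all $P\in[p\theta,\theta]$,
\begin{equation}\label{eq:extreme}
H_t(p)+(p-P)\bigl(1-\lambda_t\,p^{m/t-1}\bigr)\ge0.
\end{equation}
\end{lemma}
Proof. (i) Make the first $a$ units of load on each machine arbitrarily divisible. What remains on machine $h$ is part of a single job, and we regard it as a job with success probability $x_h=P_h/p$. The optimum $U$ of this relaxed instance is at least $\OPT$. It is convex in each $x_h$, being a supremum of affine functions of $x_h$, while $V=m-p\sum_hx_h$ is affine. So it suffices to prove $V\ge cU$ when all $x_h\in\{0,1\}$.

Suppose that $m-t$ of the $x_h$ are $0$; the case $t=0$ is trivial. In any schedule, some $t$ machines avoid these jobs, and the product of their cumulative probabilities is at least $p^m$. By the inequality of arithmetic and geometric means, $U\le m-tp^{m/t}$. Hence $V-cU\ge H_t(p)$.

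(ii) Let $P$ be the cumulative probability of an early machine. If it holds a single job, raise the success probability of that job to $\theta$. This lowers $V$ by $\theta-P$ and $\OPT$ by at most as much, so it does not increase $V-c\,\OPT$. By Lemma \ref{lem:structure}(ii), we may therefore assume $P\in[p\theta,\theta]$. Make all the load of this machine divisible, and treat the others as in (i). For some $t\ge1$ we obtain
\begin{align*}
V-c\,\OPT&\ge m(1-c)-(t-1)p-P+ct\,(p^{m-1}P)^{1/t}\\
&=H_t(p)+(p-P)-ct\,p^{m/t}\bigl(1-(P/p)^{1/t}\bigr).
\end{align*}
By convexity, $ct(1-x^{1/t})\le\lambda_t(1-x)$ for $x\in[\theta,1]$. Taking $x=P/p$ completes the proof.\qed

Part (i) also applies to LZF, whose schedules are always balanced. So LZF is $B_m$-approximate, where
\begin{equation}\label{eq:B}
B_m=\min_{1\le t<m}\ \min_{0<p<1}\ \frac{m-tp}{m-tp^{m/t}}
\end{equation}
is the quantity tabulated in \cite{AL}. In particular, $B_2=(2+\sqrt2)/4$.

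\begin{lemma}\label{lem:small}
If $m\in\{3,4\}$ and the schedule is balanced, then $V\ge c\,\OPT$ for $c=1-(1-\theta)/m$.
\end{lemma}
Proof. We have $H_m(p)=(1-\theta)(1-p)\ge0$. For $t<m$, the minimum of $H_t$ over $p>0$ is
\[
1-\theta-t\Bigl(1-\frac tm\Bigr)\Bigl(\frac{t}{cm}\Bigr)^{t/(m-t)},
\]
which exceeds $0.014$, $0.054$ and $0.057$ for $(m,t)=(3,2)$, $(4,1)$ and $(4,3)$, respectively. Two pairs remain. Since $(\theta+1)^3=4$ for $m=3$ and $(\theta+2)^2=6$ for $m=4$, both satisfy $H_t(\theta)=0$, and
\begin{align}
H_1(p)&=(p-\theta)\bigl(c(p^2+p\theta+\theta^2)-1\bigr)&&(m=3),\label{eq:H3}\\
H_2(p)&=2(p-\theta)\bigl(c(p+\theta)-1\bigr)&&(m=4).\label{eq:H4}
\end{align}
In each line the last factor is increasing, negative at $p=\theta$ and positive at $p=3/4$. So Lemma \ref{lem:extreme}(i) applies unless $\theta<p<3/4$.

In that range we verify (\ref{eq:extreme}). Direct evaluation gives $\lambda_m<1.14$, and $\lambda_t<1.1$ for $t<m$. For $t=m$, the left side of (\ref{eq:extreme}) is at least $(1-\theta)(1-p-0.14p)>0$. For $t<m$ we have $\lambda_tp^{m/t-1}<1.1\,(3/4)^{1/3}<1$. So the second term of (\ref{eq:extreme}) is positive and is smallest at $P=\theta$, and only the pairs in (\ref{eq:H3}) and (\ref{eq:H4}) need attention. For $m=3$ we have $\lambda_1=c$, and the left side at $P=\theta$ is
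\[
(p-\theta)\,c\theta(p+\theta)>0.
\]
For $m=4$ we have $\lambda_2<1.04$, and it is
\[
(p-\theta)\bigl((2c-\lambda_2)p+2c\theta-1\bigr)\ge(p-\theta)\bigl((4c-\lambda_2)\theta-1\bigr)>0.
\]
Hence Lemma \ref{lem:extreme}(ii) applies.\qed

For the other cases we put a price on each machine and each job. Given $c\in(0,1)$ and $u\ge0$, let
\[
\kappa=ce^{-u},\qquad A=c-(1+u)\kappa\ge0,\qquad
\gamma(w)=\begin{cases}\kappa w&\text{if } w\le u,\\ c(1-e^{-w})-A&\text{if } w\ge u.\end{cases}
\]
The \emph{surplus} of machine $h$ is $\sigma_h=1-P_h-A-\sum_j\gamma(w_j)$, where the sum runs over its jobs. We also write
\begin{align*}
\varphi&=1-p-A-\kappa a, & \beta(w)&=p(1-e^{-w})-\gamma(w),
\intertext{and, when $p>\theta$,}
\tau&=\varphi+\beta(b-a), & \psi&=\varphi+\beta(b).
\end{align*}
The derivative $\beta'(w)=e^{-w}(p-\min\{\kappa e^w,c\})$ never changes sign from negative to positive. So \emph{on any interval, $\beta$ is smallest at an endpoint}.

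\begin{lemma}\label{lem:price}
We have $V-c\,\OPT\ge\sum_h\sigma_h$, and $\sigma_h\ge\varphi+\beta(L_h-a)$ whenever $L_h\ge a$. If $p>\theta$, then moreover
\[
\sigma_h\ge\begin{cases}\min\{-A,\varphi\}&\text{if } L_h\le a,\\ \min\{\varphi,\tau\}&\text{if } a\le L_h\le b,\\ \min\{\tau,\psi\}&\text{if $h$ is early.}\end{cases}
\]
\end{lemma}
Proof. The function $\gamma$ is concave with $\gamma(0)=0$, hence subadditive, and $c(1-e^{-L})\le A+\gamma(L)$ for all $L\ge0$. Summing over the machines of an optimal schedule gives $c\,\OPT\le mA+\sum_j\gamma(w_j)$, which is the first claim.

Since $\gamma'\le\kappa$ and the jobs before the last have load at most $a$, the jobs of a machine with $L_h\ge a$ have total price at most $\kappa a+\gamma(L_h-a)$. This is the second claim. By the endpoint property, it gives the stated bounds for loads in $[a,b]$ and in $[b,a+b]$. By Lemma \ref{lem:structure}(ii), any other early machine holds a single job of load $w\ge b$. Its surplus $1-e^{-w}-A-\gamma(w)$ increases with $w$, and is at least $\tau$ at $w=b$. Finally, $\sigma_h\ge1-e^{-L_h}-A-\kappa L_h$. This is concave in $L_h$, and equals $-A$ at $0$ and $\varphi$ at $a$.\qed

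\begin{lemma}\label{lem:large}
If $m\ge5$ and the schedule is balanced, then $V\ge0.864\,\OPT$. If also $m\ge20$, then $V\ge0.87\,\OPT$.
\end{lemma}
Proof. Let $(c,\rho)$ be $(0.864,1/9)$ for the first claim and $(0.87,1/6)$ for the second. Since $m\le5s+4$, we have $s\ge\rho m$. Recall that $b=1$.

If $p\ge c$, take $u=0$. Then $\beta\ge0$ and $\varphi=1-p-ca\ge(p-c)a\ge0$, so all surpluses are non-negative.

If $p<c$, choose $u$ with $(1+u)\kappa=p$. Then $a=u-\ln(1+u)-\ln c$ and $\varphi=1-c-\kappa a$. Also $\beta(0)=\beta(\infty)=0$, so $\beta\ge0$ and every machine has surplus at least $\varphi$. Define
\begin{align*}
F_0(u)&=\frac{\varphi}{\kappa}=\frac{1-c}{c}\,e^u-a,\\
F_1(u)&=F_0(u)+\rho\,\frac{p-\theta-\kappa(1-a)}{\kappa}=F_0(u)+\rho\Bigl(u+a-\frac{\theta e^u}{c}\Bigr),\\
F_2(u)&=F_0(u)+\rho\,\frac{p(1-\theta)-\kappa}{\kappa}=F_0(u)+\rho\bigl((1-\theta)u-\theta\bigr).
\end{align*}
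We claim that $F_0\ge0$ on $[0,0.6]$ and $F_1,F_2\ge0$ on $[0.6,\infty)$. The function $F_0$ is concave on $[0,0.6]$, and $F_0(0)=1/c-1+\ln c\ge0$. Each of $F_1,F_2$ is a positive combination of $e^u$ and $\ln(1+u)$ plus an affine function. It therefore tends to infinity and has a strictly convex derivative, so it has at most one local minimum. The claim now follows from Table \ref{tab:F}.

\begin{table}[htb!]
\centering
\caption{Values for Lemma \ref{lem:large}, rounded down. Each local minimum is given with an interval on which the derivative passes from negative to positive.}\label{tab:F}
\smallskip\small
\begin{tabular}{llllll}
\hline
$c$&$F_0(0.6)$&$F_1(0.6)$&$F_2(0.6)$&local min.\ of $F_1$&local min.\ of $F_2$\\
\hline
$.864$&$.0106$&$.0217$&$.0119$&$.0029$, $[1.24,1.25]$&$.0041$, $[1.01,1.02]$\\
$.87$&$.0030$&$.0194$&$.0049$&$.0003$, $[1.39,1.40]$&$.0036$, $[0.90,0.91]$\\
\hline
\end{tabular}
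\end{table}

If $u\le0.6$, then $\varphi\ge0$ and we are done. If $u>0.6$ and $a\ge1$, then $\theta-p=p(e^{a-1}-1)\ge\kappa(a-1)$, so $F_0\ge F_1\ge0$ and again $\varphi\ge0$. In the remaining case $p>\theta$. Applying Lemma \ref{lem:price} to the $s$ early machines, and then using $\gamma(w)\le\kappa w$, we get
\[
\sum_h\sigma_h\ge m\varphi+\rho m\min\{\beta(1-a),\beta(1)\}\ge m\kappa\min\{F_1(u),F_2(u)\}\ge0,
\]
as required.\qed

It remains to bound the cost of holding machines back.

\begin{lemma}\label{lem:unbalanced}
If the schedule is unbalanced, then $V\ge c\,\OPT$, where $c=1-(1-\theta)/m$ for $m\in\{3,4\}$ and $c=0.87$ for $m\ge5$.
\end{lemma}
Proof. Put $\delta=1-c$, so that $k\delta\ge1-\theta$ in all cases. By Lemma \ref{lem:structure}(iii), $a<b$. Let $N=\min\{\varphi,\tau\}$ and $N'=\min\{\varphi,\tau,\psi\}$. It suffices to find $u$ such that
\begin{equation}\label{eq:T}
T:=-A+(k-2)N+N'\ge0.
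\end{equation}
Indeed, (\ref{eq:T}) implies $N\ge0$. By Lemmas \ref{lem:structure}(iii) and \ref{lem:price}, every machine has surplus at least $N$, except for at most $s$ with surplus at least $-A$ and at most $s$ with surplus at least $N'$. The total surplus is thus at least $sT+(m-ks)N\ge0$. We distinguish two cases.

\emph{Case 1: $m\le4$ or $a\ge0.65$.} Take $u=a$. Then
\[
A=c(1-p-ap),\qquad\varphi=\delta(1-p),\qquad\beta(b)=A-(c-p)(1-\theta).
\]
Suppose first that $\beta(b)\ge0$. Then $N=N'=\varphi$ by the endpoint property, and $T=(k-1)\delta(1-p)-A$. From $a\ge(1-a/2)(e^a-1)$ we get $A\le ca(1-p)/2$. For $k=3,4,5$, the number $cb/2$ is below $0.23$, $0.35$, $0.44$, while $(k-1)\delta$ is above $0.27$, $0.41$, $0.51$. Hence $T\ge0$.

Now suppose that $\beta(b)<0$, and put $w=b-a$. Then $N'=\psi$, and
\begin{align*}
T&=(k-1)\delta(1-p)-(c-p)(1-\theta)+(k-2)\min\{0,\beta(w)\}\\
&=(1-p)(k\delta-1+\theta)+\delta(p-\theta)+(k-2)\min\{0,\,p-\theta-\gamma(w)\}.
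\end{align*}
So it is enough to show that
\begin{equation}\label{eq:K}
\gamma(w)/c\le K(p-\theta),\qquad\text{where } K=\frac1c\Bigl(1+\frac{\delta}{k-2}\Bigr).
\end{equation}
For $k=3,4,5$, the constant $K$ exceeds $1.318$, $1.239$, $1.199$, respectively.

If $w\le a$, then (\ref{eq:K}) reads $w/(1-e^{-w})\le K$, and the left side increases with $w$. For $m\le4$ we have $w\le b/2<0.4$, and it is below $1.214$. For $m\ge5$ we have $w\le0.35$, and it is below $1.186$.

If $w>a$, then $m\le4$, $p>\sqrt\theta$ and $\gamma(w)/c=p-p\ln p-\theta/p$. For $m=3$, this is at most $(p-\theta)/p$, and $1/p<1/\sqrt\theta<1.305$. For $m=4$, the function
\[
Q(p)=1.239(p-\theta)-p+p\ln p+\theta/p
\]
is convex, with $Q(0.71)>0.0026$ and $0<Q'(0.71)<0.005$. So it is positive for $p>\sqrt\theta>0.67$. This proves (\ref{eq:K}).

\emph{Case 2: $m\ge5$ and $a<0.65$.} We cover this range by five intervals $[a_1,a_2]$ and use a constant $u$ on each. For fixed $u$, both $\varphi$ and $\psi=1-\theta e^{-a}-A-\kappa a-\gamma(1)$ are concave in $a$, while $\tau=1-\theta-A-\kappa a-\gamma(1-a)$ is non-increasing. Replacing $\tau$ by $\tau(a_2)$ in (\ref{eq:T}) therefore gives a concave lower bound $\underline T$ for $T$ on $[a_1,a_2]$. Table \ref{tab:T} shows that $\underline T\ge0$ at both endpoints.\qed

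\begin{table}[htb!]
\centering
\caption{Lower bounds for Case 2 of Lemma \ref{lem:unbalanced} ($c=0.87$, $k=5$, $b=1$).}\label{tab:T}
\smallskip\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{llrrrrrrrr}
\hline
$[a_1,a_2]$&$u$&$-A$&$\varphi(a_1)$&$\varphi(a_2)$&$\tau(a_2)$&$\psi(a_1)$&$\psi(a_2)$&$\underline T(a_1)$&$\underline T(a_2)$\\
\hline
$[0,.15]$&$0$&$0$&$0$&$.0087$&$.0034$&$.0821$&$.0029$&$0$&$.0131$\\
$[.15,.25]$&$.30$&$-.0322$&$.0104$&$.0279$&$.0119$&$.0367$&$.0024$&$.0094$&$.0059$\\
$[.25,.34]$&$.45$&$-.0657$&$.0168$&$.0339$&$.0231$&$.0248$&$-.0005$&$.0015$&$.0031$\\
$[.34,.45]$&$.54$&$-.0893$&$.0266$&$.0449$&$.0359$&$.0158$&$-.0127$&$.0063$&$.0057$\\
$[.45,.65]$&$.65$&$-.1207$&$.0373$&$.0621$&$.0573$&$.0111$&$-.0373$&$.0023$&$.0139$\\
\hline
\end{tabular}
\end{table}

Lemmas \ref{lem:small}, \ref{lem:large} and \ref{lem:unbalanced} cover every prefix of every list, so Lemma \ref{lem:prefix} yields the following.

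\begin{theorem}\label{thm:det}
Reserve-LZF is $(1+\sqrt[3]{4})/3$-approximate for $m=3$, $(1+\sqrt6)/4$-approximate for $m=4$, $0.864$-approximate for $m\ge5$ and $0.87$-approximate for $m\ge20$.
\end{theorem}

\section{A randomized bound for two machines}\label{sec:rand}

On two machines no deterministic ordinal algorithm improves on LZF (Proposition \ref{prop:det}), but a randomized one does. It follows LZF except when this would leave the machines too evenly loaded in expectation.

\begin{theorem}\label{thm:rand}
For $m=2$ there is a randomized online algorithm that is $(3+\sqrt6)/6$-approximate.
\end{theorem}
Proof. Let $c=(3+\sqrt6)/6$ and $\delta=1-c$. After any number of jobs, let $X\le Y$ be the two cumulative probabilities. These are random, but $\Pi=XY$ is not. Let $G$ be the minimum of $P_1+P_2$ over all assignments of these jobs. The algorithm keeps track of the distribution of its own schedule, which depends only on the jobs seen, and maintains
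\begin{align}
\E X&\le2\delta+c\,\Pi,\label{eq:I1}\\
\E(X+Y)&\le2\delta+c\,G.\label{eq:I2}
\end{align}
Both hold initially. Inequality (\ref{eq:I2}) says that $\E V\ge c(2-G)=c\,\OPT$, which suffices by Lemma \ref{lem:prefix}. Let the next job have success probability $\pi$, and let primes denote values after its assignment.

\emph{Case 1: always giving the job to the machine with probability $Y$ preserves (\ref{eq:I1}).} Then the algorithm does so. For any assignment of the old jobs,
\[
\pi P_1+P_2=\pi(P_1+P_2)+(1-\pi)P_2\ge\pi G+(1-\pi)\Pi.
\]
By symmetry, $G'\ge\pi G+(1-\pi)\Pi$. Hence
\[
\E(X'+Y')=\pi\,\E(X+Y)+(1-\pi)\E X\le2\delta+c\,G'.
\]

\emph{Case 2: it does not.} Always giving the job to the other machine preserves (\ref{eq:I1}), since then $\E X'=\pi\E X\le2\delta+c\,\Pi'$. So the algorithm can choose between these two moves with a probability that makes (\ref{eq:I1}) an equality. Write $x=\sqrt{\Pi'}$, so that $\E X'=2\delta+cx^2$ and $G'\ge2x$. Since $x^2\le X'\le x$, convexity gives $Y'=x^2/X'\le1+x-X'/x$. Therefore
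\begin{align*}
2\delta+c\,G'-\E(X'+Y')&\ge2\delta+2cx-(1+x)+\frac{1-x}{x}(2\delta+cx^2)\\
&=\frac{1-x}{x}\bigl(cx^2-(1-2\delta)x+2\delta\bigr).
\end{align*}
The quadratic has discriminant $1-12\delta+12\delta^2=0$, so it is non-negative and (\ref{eq:I2}) holds.\qed

In Case 2, equality can be reached by switching the possible schedules from one move to the other one at a time, randomizing in at most one of them. The distribution then never involves more than $n+1$ schedules.

\section{Limits of ordinal algorithms}\label{sec:tight}

We now show that the bounds of Theorem \ref{thm:det} for $m=3,4$ and the bound of Theorem \ref{thm:rand} cannot be improved, even by reading the whole list in advance.

\begin{proposition}\label{prop:det}
If $t<m$ divides $m$ and $0<p<1$, then
\[
D_m\le\max\Bigl\{1-\frac{1-p}{m},\ \frac{m-tp}{m-tp^{m/t}}\Bigr\}.
\]
\end{proposition}
Proof. Take $m$ jobs with success probability $p$, followed by $m-t$ jobs with success probability $\varepsilon$. If two of the first $m$ jobs share a machine, then $V_m\le m(1-p)-(1-p)^2$, whereas $\OPT_m=m(1-p)$. Otherwise, at least $t$ machines end with cumulative probability $p$, so $V_n\le m-tp$. Spreading the first $m$ jobs evenly over $t$ machines shows that $\OPT_n\ge m-tp^{m/t}-m\varepsilon$. Apply Lemma \ref{lem:prefix} and let $\varepsilon\to0$.\qed

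\begin{proposition}\label{prop:rand}
$R_m\le(3+\sqrt6)/6$ for even $m$, and $R_m\le(3+\sqrt6)/6+1/(10m)$ for odd $m$.
\end{proposition}
Proof. Let $t=\lfloor m/2\rfloor$ and $p=\sqrt6-2$. Take $2t$ jobs with success probability $p$, followed by $m-t$ jobs with success probability $\varepsilon$. Fix a schedule, and suppose that $y$ of the first $2t$ jobs are not first on their machine. Each of these adds at most $p(1-p)$ to the value, so
\[
V_{2t}\le2t(1-p)-y(1-p)^2.
\]
Some $t$ machines receive none of the later jobs, and together they contribute at most $t(1-p)+yp(1-p)$. Hence
\[
V_n\le m-tp+yp(1-p).
\]
On the other hand, $\OPT_{2t}=2t(1-p)$ and $\OPT_n\ge m-tp^2-m\varepsilon$. Weighting the two prefixes by $p$ and $1-p$ cancels $y$. Thus every schedule satisfies
\begin{equation}\label{eq:gap}
\frac{pV_{2t}+(1-p)V_n}{p\,\OPT_{2t}+(1-p)\OPT_n}\le1-\frac{p(1-p)}{m/t+2p-p^2}+O(\varepsilon).
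\end{equation}
Taking expectations and using Lemma \ref{lem:prefix}, the same bound holds for $R_m$. The subtracted fraction equals $(3-\sqrt6)/6<1/10$ for even $m$, and is at least $1-1/m$ times this for odd $m$. Let $\varepsilon\to0$.\qed

This example also limits the method of \cite{AL}. Give the first $2t$ jobs Z-ratio $1$ and the others Z-ratio $1-p$. The left side of (\ref{eq:gap}) is then the ratio of $ER[S]$ to the upper bound in (\ref{eq:layers}). So for even $m$, no algorithm, ordinal or not, can be shown to beat $(3+\sqrt6)/6$ by comparison with that upper bound.

Both of our algorithms look at $\pi_j$ before placing job $j$, which LZF does not. For deterministic algorithms that read the list in order, this is unavoidable.

\begin{proposition}\label{prop:blind}
For every $m\ge2$, no deterministic blind algorithm has a ratio larger than $B_m$.
\end{proposition}
Proof. Let $t$ and $p$ attain the minimum in (\ref{eq:B}), and let $q$ be a large integer. The jobs listed so far determine which machine receives the next one. If that machine holds exactly $q$ jobs, append a \emph{risky} job with success probability $1/q$. Otherwise, append a job with success probability $p^{1/q}$. Stop as soon as there are $m-t$ risky jobs or $q^2$ jobs in all. Each machine gets at most one risky job, and a machine without one has $P_h\ge p$.

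If there are fewer than $m-t$ risky jobs, then $V_n\le m-tp$ and $\OPT_n=m-o(1)$ as $q\to\infty$, so the ratio is at most $B_m+o(1)$. Otherwise, let $\mu\ge p$ be the mean cumulative probability of the $t$ machines without a risky job, so that $V_n\le m-t\mu$. The success probabilities of all non-risky jobs have product at most $p^{m-t}\mu^t$. Spreading these jobs evenly over $t$ machines, and giving each risky job its own machine, yields
\[
\frac{V_n}{\OPT_n}\le\frac{m-t\mu}{m-t\mu\,p^{m/t-1}}+o(1).
\]
The fraction decreases with $\mu$ and equals $B_m$ at $\mu=p$.\qed

We can now state the main result.

\begin{theorem}\label{thm:main}
For ordinal algorithms for UJP,
\[
D_2=\frac{2+\sqrt2}{4},\qquad D_3=\frac{1+\sqrt[3]{4}}{3},\qquad D_4=\frac{1+\sqrt6}{4},\qquad R_2=\frac{3+\sqrt6}{6}.
\]
Moreover, $\min_{m\ge2}D_m=D_2$ and $\min_{m\ge3}D_m=D_4$, and LZF is an optimal deterministic ordinal algorithm for $m=2$ but for no larger $m$.
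\end{theorem}
Proof. The lower bounds are given by LZF and by Theorems \ref{thm:det} and \ref{thm:rand}. For the upper bounds, use Proposition \ref{prop:rand}, and Proposition \ref{prop:det} with $(m,t,p)$ equal to $(2,1,2-\sqrt2)$, $(3,1,\sqrt[3]{4}-1)$ and $(4,2,\sqrt6-2)$. In the last two cases the two terms of the maximum coincide, by (\ref{eq:H3}) and (\ref{eq:H4}). The minima follow because $D_2<D_4<D_3<0.864\le D_m$ for $m\ge5$.

By Proposition \ref{prop:blind}, the ratio of LZF is exactly $B_m$. Taking $t=1$ and $p=0.62$ in (\ref{eq:B}) gives $B_3<0.8619<D_3$. For $m\ge4$, take $t=\lfloor m/2\rfloor$ and $p=0.6$, so that $x=m/t\in[2,2.5]$. The convex function $0.14x+0.86\cdot0.6^x$ is below $0.6$ at both ends of this interval. Hence $B_m\le(x-0.6)/(x-0.6^x)<0.86<D_m$.\qed

Table \ref{tab:all} collects these values. The upper bounds on $D_m$ and $R_m$ also hold for online algorithms that see the reward of each job as it arrives but do not know $n$: give all jobs Z-ratio $1$ and end the list at the unfavourable prefix. The main gap left is for large $m$. For even $m\ge20$ we have only $0.87\le D_m\le R_m\le0.90825$, and we do not know whether $(3+\sqrt6)/6$ can be attained there.

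\begin{table}[htb!]
\centering
\caption{Ratios of LZF and of the best ordinal algorithms.}\label{tab:all}
\smallskip
\begin{tabular}{llll}
\hline
$m$&LZF ($B_m$)&deterministic ($D_m$)&randomized ($R_m$)\\
\hline
$2$&$0.85355$&$0.85355$&$0.90825$\\
$3$&$0.86179$&$0.86247$&$\le0.942$\\
$4$&$0.85355$&$0.86237$&$\le0.90825$\\
$\ge5$&$<0.86$&$\ge0.864$&$\le0.90825$ ($m$ even)\\
$\ge20$&$<0.86$&$\ge0.87$&$\le0.90825$ ($m$ even)\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{9}

\bibitem{ADP} A. Agnetis, P. Detti, M. Pranzo, The list scheduling algorithm for scheduling unreliable jobs on two parallel machines, \emph{Discrete Applied Mathematics} 165 (2014), 2--11.

\bibitem{ADPS} A. Agnetis, P. Detti, M. Pranzo, M.S. Sodhi, Sequencing unreliable jobs on parallel machines, \emph{Journal of Scheduling} 12 (2009), 45--54.

\bibitem{ALPS} A. Agnetis, R. Leus, E. Perneel, I. Salvadori, The unreliable job selection and sequencing problem, arXiv:2511.17105 (2025).

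\bibitem{AL} A. Agnetis, T. Lidbetter, The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines, \emph{Operations Research Letters} 48 (2020), 405--409; arXiv:1910.05702.

\bibitem{AAS} A. Avidor, Y. Azar, J. Sgall, Ancient and new algorithms for load balancing in the $\ell_p$ norm, \emph{Algorithmica} 29 (2001), 422--441.

\bibitem{BFKV} Y. Bartal, A. Fiat, H. Karloff, R. Vohra, New algorithms for an ancient scheduling problem, \emph{Journal of Computer and System Sciences} 51 (1995), 359--366.

\bibitem{FKT} U. Faigle, W. Kern, G. Tur\'an, On the performance of on-line algorithms for partition problems, \emph{Acta Cybernetica} 9 (1989), 107--119.

\bibitem{PSS} C. Palma Foster, K. Schewior, J.A. Soto, Maximizing early work on identical parallel machines via the configuration LP, arXiv:2612.29277 (2026).

\bibitem{Schw} U. Schwiegelshohn, An alternative proof of the Kawaguchi--Kyan bound for the Largest-Ratio-First rule, \emph{Operations Research Letters} 39 (2011), 255--259.

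\end{thebibliography}

\end{document}
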